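# Scheduling Many Chains of Unit Jobs on One Machine: An Approximation Scheme for Non-negative Regular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unit jobs, arranged in any number of chains, must be assigned to $n$ time-slots of one machine so as to maximize the total revenue. We assume that the utility of each job is a non-negative, non-increasing function of its completion time. We give a $(1-\varepsilon)$-approximation algorithm whose running time is $C(\varepsilon)n^{O(1/\varepsilon)}$ times a polynomial in the input length. We also give a linear extended formulation of size $C(\varepsilon)n^{O(1/\varepsilon)}$, independent of the utilities, whose optimum is within a factor $1+\varepsilon$ of the best revenue. Neither bound depends on the number of chains. The exponent is optimal up to a constant factor: unconditionally for formulations, and under the Exponential Time Hypothesis for algorithms.

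**Keywords:** One-Machine Scheduling, Chains, Approximation Scheme, Extended Formulation.

## 1 Introduction

Arbib, Labbé and Servilio [2] studied the polytopes of chains of unit jobs competing for one machine, mainly in the case of two chains. Here the number of chains is part of the input, and the utilities are restricted instead:

**Problem 1** *Given $m$ chains of unit jobs, $n$ time-slots and, for each job $j$, a non-negative and non-increasing utility $f_j$, assign jobs to distinct slots $C_j$ so as to maximize $\sum_j f_j(C_j)$. A job may be scheduled only after all its predecessors in its chain.*

Non-increasing utilities are usually called *regular*. In this paper the word always includes non-negativity.

*Related problems and applications*

Regular utilities occur in the channel assignment problem of [3], where each chain belongs to a user of a telecommunication system. They also express due dates: Problem 1 contains the maximization of the number of on-time jobs, which Lenstra and Rinnooy Kan [16] proved NP-hard for chains of unit jobs. For the complementary objective, the total weight of the late jobs, Efsandiari et al. [8] give an approximation factor logarithmic in the number of due dates.

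If only the last job of each chain has a utility, Problem 1 is the *generalized incremental knapsack problem* with weights written in unary. For that problem, with arbitrary weights, Faenza, Segev and Zhang [10] give a $(\frac12-\varepsilon)$-approximation and a quasi-polynomial approximation scheme. Aouad and Segev [1] give a polynomial scheme for profits in product form. In these models an item is inserted once, whereas a chain may be interrupted and may earn revenue many times.

*Literature*

For fixed $m$, dynamic programming solves the problem for arbitrary utilities and yields an exact extended formulation of size $n^{O(m)}$; see [2] and the general method of [17]. Formulations that are accurate within $1+\varepsilon$ and have polynomial size for fixed $\varepsilon$ are known for the knapsack problem [5]. We know of no earlier approximation scheme, or formulation of this kind, for Problem 1.

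From [1, 10] we borrow the idea of separating scales at a small loss, and from [10] that of remembering only the few heaviest items. Other borrowed tools are credited where they are used.

*Motivation*

It is observed in [2, Section 4.2] that regular utilities simplify the recursion for two chains. With many chains, NP-hardness limits what regularity can do for exact optimization. It is then natural to ask whether it removes the exponential dependence on $m$ once a small error is accepted, and at what price.

*This paper*

We show that it does, and that the exponent $m$ is replaced by $\Theta(1/\varepsilon)$. For regular utilities:

- a schedule within a factor $1-\varepsilon$ of the optimum can be found in time $C(\varepsilon)n^{O(1/\varepsilon)}$, times a polynomial in the input length (Theorem 4.3);
- a single linear system of size $C(\varepsilon)n^{O(1/\varepsilon)}$ is accurate within a factor $1+\varepsilon$ for all utilities at once (Theorem 5.3);
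- for small $\varepsilon$, time $n^{\Omega(1/\varepsilon)}$ is necessary under the Exponential Time Hypothesis, and size $n^{\Omega(1/\varepsilon)}$ is necessary in the worst case with no hypothesis (Theorems 6.2 and 6.3).

A delay of one slot can destroy the utility of a job, so completion times cannot simply be rounded. We follow exactly the $O(1/\varepsilon)$ most advanced chains. If the other chains have used $\rho$ slots, we free $\Omega(\varepsilon\rho)$ slots by postponing some jobs. The free slots pay for rounding the other chains and for forgetting their distant past.

Section 2 fixes notation and Section 3 decomposes schedules into blocks. Sections 4 and 5 derive the algorithm and the formulation. Section 6 contains the lower bounds.

## 2 Problem formulation and general properties

Chain $k$ consists of the jobs $1,\dots,n_k$, with $n_k\ge1$. The slots are $T=\{1,\dots,n\}$, with $n\ge n_1+\dots+n_m$. As in [2], for $t\ge j$ the variable $x^k_{jt}$ equals 1 if job $j$ of chain $k$ is assigned to slot $t$. The convex hull of all schedules is $P^m_{PS}$, and that of the complete schedules is $P^m_{CS}\subseteq P^m_{PS}$. We write $\mathrm{OPT}$ for the largest revenue.

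An *$\varepsilon$-accurate formulation* of one of these polytopes is a linear system, in $x$ and auxiliary variables, whose projection $Q$ contains the polytope and satisfies
$$\max\{f\cdot x: x\in Q\}\le(1+\varepsilon)\,\mathrm{OPT}\quad\text{for every regular } f.$$
The system may not depend on $f$. Its *size* is its number of inequalities.

Set $f^k_j(n+1)=0$ and define
$$c^k_{jt}=f^k_j(t)-f^k_j(t+1)\ge0,\qquad X^k_{jt}(x)=\sum_{s=j}^t x^k_{js}.$$
Then $f\cdot x=c\cdot X(x)$. For an integer $i\ge0$ and a vector $v\in\mathbb Z^m_+$, let
$$g^k_t(i)=\sum_{j\le\min\{i,n_k,t\}}c^k_{jt},\qquad g_t(v)=\sum_k g^k_t(v_k).$$
These functions are non-decreasing and vanish at zero. We write $|v|$ for the sum of the entries of $v$, $v^+$ for its positive part, and $v|_S$ for the vector obtained by setting the entries outside $S$ to zero.

A *plan* is a non-decreasing map $a:T\to\mathbb Z_+^m$ with $|a(t)|\le t$ for all $t$. Its *value* is $\sum_t g_t(a(t))$. The plan of a schedule gives the number of jobs of each chain completed by time $t$, and its value is the revenue of the schedule.

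**Observation 2.1** *Every plan yields a complete schedule whose revenue is at least the value of the plan.*

*Proof.* Give job $j$ of chain $k$ the due date $\min\{t:a_k(t)\ge j\}$, or $n+1$ if there is no such $t$. Process the jobs by due date without idle slots, breaking ties consistently with the chains. At most $|a(t)|\le t$ jobs are due by $t\in T$, so all due dates are met. □

In particular, partial and complete scheduling have the same optimum.

## 3 Decomposition into blocks

In Sections 3–5 we fix $0<\varepsilon\le1$ and put
$$q=\lceil 8/\varepsilon\rceil,\qquad B=28q,\qquad H=B^q.$$
The notation $O_q(\cdot)$ hides factors that depend only on $q$. The constant in an exponent $O(q)$ is absolute.

### 3.1 Freeing slots

For a plan $a$, let $\rho(t)$ be the sum of the entries of $a(t)$ other than the $q$ largest. This is the minimum, over sets of at most $q$ chains, of the number of jobs completed outside the set. Hence $\rho$ is non-decreasing.

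**Theorem 3.1** *If $a$ is the plan of a schedule, there are plans $a^1,\dots,a^q\le a$ such that*

*(i) $|a^i(t)|\le t-\rho(t)/(4q)$ for all $i$ and $t$;*

*(ii) for each $k$ and $t$, $a^i_k(t)=a_k(t)$ for all but at most two indices $i$.*

*Proof.* For $e\ge0$, call job $2^e$ of chain $k$, if it is scheduled, the *milestone* $(k,e)$. It has weight $2^e$, and it is *current* at time $t$ if $2^e\le a_k(t)<2^{e+1}$.

We colour the milestones with $q$ colours in order of completion, adapting list scheduling [11]. The weight of a colour is the total weight of its current milestones. When $(k,e)$ is completed, first remove $(k,e-1)$, if it exists, from its colour. Then give $(k,e)$ a colour of least weight.

The least colour weight $\mu$, measured after each step, never decreases. Indeed, only the colour that loses a milestone can fall below the previous minimum. If it does, it is the unique lightest colour, and it receives the new and heavier milestone.

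Fix a time $t$ and a colour with current milestones. When the latest of them was coloured, the others were already present, and this colour was a lightest one. Their total weight is therefore at most the present value of $\mu$. Thus, apart from at most $q$ of them, the current milestones weigh at most $q\mu$ in total. Since $a_k(t)$ is at most twice the current weight of chain $k$, we get $\rho(t)\le2q\mu$.

Define $a^i_k(t)$ as the minimum of $a_k(t)$ and of the numbers $\lfloor2^{e-1}\rfloor$, taken over all milestones $(k,e)$ of colour $i$ with $a_k(t)<2^{e+1}$. Milestones completed after $t$ are included. This set of milestones shrinks with $t$, so $a^i$ is non-decreasing.

A current milestone of colour $i$ lowers the entry of its chain by at least half its weight. Hence $|a(t)|-|a^i(t)|\ge\mu/2\ge\rho(t)/(4q)$, which proves (i). The milestone $(k,e)$ changes the entry $a_k(t)$ only if $2^{e-1}<a_k(t)<2^{e+1}$. At most two values of $e$ satisfy this, which proves (ii). □

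### 3.2 Blocks and their solutions

Let $\Gamma$ consist of 0 and the integers $\lfloor(1+1/H)^e\rfloor\le2n$, for $e\ge0$. Every integer $i\in[0,n]$ can be rounded up to an element of $\Gamma$ that is at most $(1+1/H)i$. A *profile* is a vector $p=(p^1\le\dots\le p^H)\in\Gamma^H$, and we put $p^0=0$. There are $O_q(\log^H n)$ profiles.

A *block* $\beta=(I,\lambda,S,u,w)$ consists of

- an interval of slots $I=\{t_1,\dots,t_2\}$;
- a unit $\lambda$, which is an integer power of $B$ with $B^{-q}\le\lambda\le n+1$;
- a set $S$ of at most $2q$ chains;
- integer vectors $0\le u\le w\le(n_1,\dots,n_m)$ that vanish outside $S$ and satisfy $|u|+7\lambda<t_1+1$.

There are $n^{O(q)}$ blocks. A *solution* of $\beta$ has three parts.

1. A *timing* is an integer vector $\tau$ with $t_1=\tau_1\le\dots\le\tau_H\le t_2+1$. It places slot $t\in I$ in stage $h_\tau(t)=\max\{h:\tau_h\le t\}$.
2. A *track* is a non-decreasing map $z:I\to\mathbb Z^m$ with $u\le z(t)\le w$.
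3. A *batching* $y$ assigns a profile $y_k$ to each chain $k\notin S$. We write $y^h$ for the vector of the entries $y^h_k$, with zeros on $S$.

The track and the batching are called *tight* if, for all $t\in I$ and all $h$, they satisfy respectively
$$|z(t)|+(h_\tau(t)+6)\lambda<t+1,\qquad |y^h|\le(h+1)\lambda. \tag{1}$$
They are called *loose* if they satisfy the weaker conditions
$$|z(t)|+(h_\tau(t)+5)\lambda<t+1,\qquad |y^h|\le(h+2)\lambda. \tag{2}$$
A solution is tight (loose) if both its track and its batching are.

The vector $X$ of a solution has $X^k_{jt}=1$ if $t\in I$ and $j\le z_k(t)+y_k^{h_\tau(t)}$, and zeros elsewhere. The *value* of the solution is $c\cdot X=V(z)+V(y,\tau)$, where
$$V(z)=\sum_{t\in I}g_t(z(t)),\qquad V(y,\tau)=\sum_{k\notin S}\sum_{h=1}^H b^k(y_k,h,\tau_h),$$
$$b^k(p,h,s)=\sum_{t\in I,\ t\ge s}\big(g^k_t(p^h)-g^k_t(p^{h-1})\big).$$
The numbers $b^k(p,h,s)$ are non-negative and non-increasing in $s$. Let $L_\beta$ be the largest value of a loose solution of $\beta$.

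**Observation 3.1** *The pairs formed by a timing and a tight track are the source–sink paths of an acyclic network of size $O_q(n^{O(q)})$. The same holds for loose tracks.*

*Proof.* Take a node $(t,h,v)$ for each $t\in I$, $1\le h\le H$ and integer vector $u\le v\le w$ with $|v|+(h+6)\lambda<t+1$. For loose tracks, replace 6 by 5. Add the source $(t_1-1,0,u)$ and the sink $(t_2+1,H,w)$. Join $(t-1,h,v)$ to $(t,h',v')$ whenever $h\le h'$ and $v\le v'$. This arc sets $\tau_i=t$ for $h<i\le h'$. □

### 3.3 Sequences of blocks

A block $\beta'=(I',\lambda',S',u',w')$ *may follow* $\beta$ if
$$t_2<t_1',\qquad \lambda'\ge H\lambda,\qquad |(w-u')^+|\le H\lambda. \tag{3}$$
A *sequence* is a list of blocks, possibly empty, each of which may follow the previous one. The batchings of different blocks are chosen independently.

**Theorem 3.2** *Loose solutions of the blocks of a sequence yield a schedule whose revenue is at least the sum of their values. In particular, $\sum_\beta L_\beta\le\mathrm{OPT}$ along every sequence.*

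*Proof.* Let $a(t)$ be the entrywise maximum of the vectors $z(s)+y^{h_\tau(s)}$ over all slots $s\le t$ that lie in a block, or zero if there is no such slot. The map $a$ is non-decreasing, and $\sum_tg_t(a(t))$ is at least the sum of the values. By Observation 2.1 it suffices to prove $|a(t)|\le t$.

For each block put $r=(a(t_1-1)-u)^+$, with $a(0)=0$. We prove $|r|\le3\lambda$ by induction along the sequence. For the first block, $r=0$. For $t\in I$ we have $z(t)\ge u$, and therefore
$$a(t)\le z(t)+y^{h_\tau(t)}+r.$$
By (2), $|a(t)|\le|z(t)|+(h_\tau(t)+5)\lambda<t+1$. Since $|a(t)|$ is an integer, it is at most $t$.

Between blocks $a$ is constant. For the next block we thus have $r'\le(w-u')^++y^H+r$, and (2) and (3) give
$$|r'|\le H\lambda+(H+2)\lambda+3\lambda\le3H\lambda\le3\lambda'.\qquad\square$$

**Theorem 3.3** *For every schedule $x$ there is a random sequence of blocks, with tight solutions $X_\beta$, such that*
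$$\mathbb E\Big[\sum_\beta X_\beta\Big]\ge(1-3/q)\,X(x).$$

*Proof.* Let $a$ be the plan of $x$. Choose uniformly one of the plans of Theorem 3.1, and call it $\bar a$. Choose uniformly a residue $r$ modulo $q$. Put $\ell(t)=\lfloor\log_B(\rho(t)+1)\rfloor$, where $\rho$ refers to $a$.

For each integer $e\equiv r\pmod q$ for which the interval
$$I=\{t:e<\ell(t)<e+q\}=\{t_1,\dots,t_2\}$$
is non-empty, we build a block with unit $\lambda=B^e$. On $I$ we have $B\lambda\le\rho(t)+1<H\lambda$. By Theorem 3.1(i),
$$t+1-|\bar a(t)|\ge1+\frac{\rho(t)}{4q}>\frac{\rho(t)+1}{4q}\ge7\lambda. \tag{4}$$

Let $D$ consist of the $q$ chains with the largest $a_k(t_2)$, or of all chains if $m<q$. Let $D^-$ and $t_2^-$ be the corresponding objects of the previous block. For the first block, take $D^-=\emptyset$ and $u=0$. Set
$$S=D\cup D^-,\qquad u=\bar a(t_2^-)|_{D^-},\qquad w=\bar a(t_2)|_S,\qquad z(t)=\bar a(t)|_S.$$
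The entries of $\bar a(t_2)$ outside $D$ sum to at most $\rho(t_2)<H\lambda$. This gives the last condition of (3) for the next block, and the other two are immediate.

Put $v(t)=\bar a(t)-z(t)$ and $h(t)=\lfloor|v(t)|/\lambda\rfloor+1$. Since $|v(t)|<H\lambda$, the non-decreasing function $h$ takes values in $\{1,\dots,H\}$. It is therefore the stage function of a timing. Moreover $|z(t)|+h(t)\lambda\le|\bar a(t)|+\lambda$, so (4) shows that $z$ is tight. It also shows that $|u|+7\lambda<t_1+1$.

For each stage $h$, take the last $t\in I$ with $h(t)\le h$, and round the entries of $v(t)$ up to $\Gamma$ to obtain $y^h$. If there is no such $t$, put $y^h=0$. Then $|y^h|\le(1+1/H)h\lambda\le(h+1)\lambda$, so $y$ is a tight batching. Also $z(t)+y^{h(t)}\ge\bar a(t)$ on $I$.

A given slot lies in no block with probability $1/q$. A given entry $\bar a_k(t)$ differs from $a_k(t)$ with probability at most $2/q$. The claim follows. □

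## 4 The approximation scheme

In Sections 4.1 and 4.2 a block $\beta$ is fixed. The number of stages is much larger than $1/\varepsilon$, so we must keep it out of the exponent of $n$.

### 4.1 Rounding batchings

Call a profile *large* if $p^H>\lambda/(2H)$, and *small* otherwise. A *census* $\gamma$ assigns an integer $\gamma_p\ge0$ to each large profile, with total at most $2H(H+1)$. For fixed $q$, the number of censuses is polylogarithmic in $n$. A *fractional batching* with census $\gamma$ is a vector $\xi\ge0$ such that
$$\sum_p\xi_{kp}=1\quad(k\notin S),\qquad\sum_k\xi_{kp}=\gamma_p\quad(p\text{ large}), \tag{5}$$
$$\sum_{k,p}p^h\xi_{kp}\le(h+1)\lambda\quad(1\le h\le H). \tag{6}$$
Every tight batching is a 0-1 solution of this system for some census. The next result is a vertex-rounding argument in the style of [20].

**Theorem 4.1** *Suppose that (5)–(6) is feasible. For any linear objective, one can find, in time polynomial in the length of the system and of the objective, a loose batching that is at least as good as every fractional batching with census $\gamma$.*

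*Proof.* Let $\xi$ be an optimal vertex. Form a bipartite multigraph with the chains on one side, and the large profiles and an extra node $*$ on the other. Each fractional entry $\xi_{kp}$ gives an edge from $k$ to $p$ if $p$ is large, and from $k$ to $*$ if $p$ is small. Delete the isolated nodes.

The directions that are supported on these edges and preserve (5) form a space whose dimension is the cycle rank of the multigraph. This rank is at most $H$. Otherwise some non-zero direction would also preserve all left-hand sides of (6), and $\xi$ would not be a vertex.

By (5), every node other than $*$ has degree at least 2. Suppose that $*$ has degree $d>0$, and that there are $e$ edges and $v$ nodes. Then $2e\ge2(v-1)+d$, so $H\ge e-v+1\ge d/2$. Hence at most $2H$ fractional entries belong to small profiles.

Fix the integer entries of $\xi$ and optimize over the non-negative solutions of (5) alone. This system is totally unimodular, so we obtain a 0-1 solution at least as good as $\xi$. The large profiles contribute to (6) exactly as before. The small ones add at most $2H\cdot\lambda/(2H)=\lambda$. □

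### 4.2 Rounding timings

For a set of integers $\mathcal N$ containing $t_1$ and an integer $s\ge t_1$, let $\lfloor s\rfloor_{\mathcal N}$ be the largest element of $\mathcal N$ not exceeding $s$. We apply this to timings entrywise. Put $F=(2q^2H+2)(H+1)$.

**Theorem 4.2** *Given the utilities, one can compute in polynomial time a set $\mathcal N\subseteq\{t_1,\dots,t_2+1\}$, with $t_1\in\mathcal N$ and $|\mathcal N|\le F$, that has the following property. If $z$ is a tight track for $\tau$, then $\tau'=\lfloor\tau\rfloor_{\mathcal N}$ has a loose track $z'$ with $V(z')\ge V(z)-L_\beta/q$.*

*Proof.* For $k\in S$ and $t\in I$, let $\zeta_k(t)$ be the largest integer $i\le w_k$ with $i-u_k+|u|+7\lambda<t+1$. Put $U(t)=\sum_{k\in S}g_t^k(\zeta_k(t))$. Every tight track satisfies $z_k(t)\le\zeta_k(t)$, and so $g_t(z(t))\le U(t)$.

Advancing chain $k$ along $\zeta_k$, while the other chains stay at $u$, is a tight track for the timing $(t_1,t_2+1,\dots,t_2+1)$. Hence $\sum_tU(t)\le2qL_\beta$. A greedy scan now gives a set $\mathcal M\subseteq I$, containing $t_1$ and at most $2q^2H$ further slots, such that every interval avoiding $\mathcal M$ has $U$-weight at most $L_\beta/(qH)$.

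Let $\mathcal N$ consist of the following numbers:

- $t_2+1$;
- those $\nu+i\lceil\lambda\rceil$, with $\nu\in\mathcal M$ and $0\le i\le H$, that lie in $I$;
- for each $h$, the least $e_h\in I$ with $|u|+(h+6)\lambda<e_h+1$, if it exists.

Say that a vector $v$ *fits at $t$* if $|v|+(h_{\tau'}(s)+5)\lambda<s+1$ for all $s\in I$ with $s\ge t$.

The vector $u$ fits at $t_1$. To see this, let $s\in I$ and $h=h_{\tau'}(s)$. Then $\tau_h\le t_2$, because $t_2+1\in\mathcal N$. Tightness of $z$ at $\tau_h$ gives $e_h\le\tau_h$, and so $e_h\le\tau'_h\le s$, as required.

Let $z'(t)$ be the last vector in the list $u,z(t_1),\dots,z(t)$ that fits at $t$. A vector that fits at $t$ also fits later, so $z'$ is a loose track for $\tau'$.

Suppose that $z(t)$ does not fit at $t$. Then, for some $s\ge t$ and $h=h_{\tau'}(s)$,
$$|z(t)|+(h+5)\lambda\ge s+1. \tag{7}$$
Tightness at $s^*=\max\{s,\tau_h\}\le t_2$ gives $|z(t)|+(h+6)\lambda<s^*+1$. Thus $s^*>s+\lambda$, which means that
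$$\tau_h>s+\lambda\ge\tau'_h+\lambda.$$
In particular $t<\tau_h$ and $\tau_h-\tau'_h\ge\lceil\lambda\rceil$. Let $\nu$ be the last element of $\mathcal M$ not exceeding $\tau_h$. By the choice of $\mathcal N$, a difference this large forces $\tau'_h\ge\nu+H\lceil\lambda\rceil$. Combining (7) with $|z(t)|+7\lambda<t+1$, we obtain
$$t>s-H\lambda\ge\tau_h'-H\lambda\ge\nu.$$
So $t$ lies strictly between $\nu$ and $\tau_h$, in an interval that avoids $\mathcal M$. There is at most one such interval for each $h$, and the total loss is at most $L_\beta/q$. □

### 4.3 The algorithm

**Theorem 4.3** *For regular utilities, a complete schedule with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $C(\varepsilon)n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* For each block, compute $\mathcal N$ and enumerate the at most $F^H$ timings with entries in $\mathcal N$. For each timing, find a best loose track, if one exists, as a longest path (Observation 3.1). Find also a loose batching at least as good as every tight one, by applying Theorem 4.1 to each census. Keep the best solution found for the block.

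The function $V(y,\tau)$ is non-increasing in $\tau$. By Theorem 4.2, the value kept is therefore at least that of any tight solution, minus $L_\beta/q$.

Choose a sequence of largest total value, again as a longest path, and apply Theorem 3.2. By Theorem 3.3, some sequence has tight solutions of total value at least $(1-3/q)\mathrm{OPT}$. Along that sequence the losses $L_\beta/q$ sum to at most $\mathrm{OPT}/q$. The revenue obtained is thus at least $(1-4/q)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

Apart from the $n^{O(q)}$ blocks and network nodes, every enumeration has size $O_q(n)$. □

## 5 The extended formulation

The set $\mathcal N$ depends on the utilities, and listing all its possible values would cost about $n^F$. We avoid this by giving slots short labels from which $\lfloor s\rfloor_{\mathcal N}$ can usually be recovered. The labels come from the fingerprinting protocol for comparing two integers [15]. For the general link between protocols and formulations, see [9].

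### 5.1 Labelling the slots

Let $d=\lceil\sqrt{\log_2(n+2)}\,\rceil$, and write the numbers $1,\dots,n+1$ with $d$ digits in base $2^d$, most significant first. A *labelling* $\phi$ is specified by one of the first $qH(H+1)Fd$ primes, together with an $F\times d$ table of residues modulo that prime.

The label $\phi(s)$ has one entry for each row of the table. The entry records the first position at which the digit of $s$ is not congruent to the table entry, together with that digit. It is blank if there is no such position.

There are $2^{O_q(d\log d)}$ labellings and $2^{O_q(d)}$ labels. For fixed $q$, both numbers are $n^{o(1)}$.

**Theorem 5.1** *Let $\mathcal N$ be as in Theorem 4.2, and give the numbers $t_1,\dots,t_2+1$ non-negative weights with total $H$. There are a labelling $\phi$ and a set of "unsafe" numbers, of weight at most $1/(q(H+1))$, such that any two safe numbers $s,s'$ with $\phi(s)=\phi(s')$ satisfy $\lfloor s\rfloor_{\mathcal N}=\lfloor s'\rfloor_{\mathcal N}$.*

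*Proof.* Given a prime, fill the rows with the residues of the digits of the elements of $\mathcal N$, repeating elements if necessary. Call $s$ safe if, for every $\nu\in\mathcal N\setminus\{s\}$, the first unequal digits of $s$ and $\nu$ are not congruent.

For a safe $s$, the entry of $\phi(s)$ in the row of $\nu$ is blank exactly when $s=\nu$. Otherwise it shows the first digit of $s$ that differs from that of $\nu$, and so it determines whether $s<\nu$.

A non-zero difference of two digits has fewer than $d$ prime divisors. Each $s$ is therefore unsafe for at most $Fd$ primes. Averaging over the primes proves the claim. □

### 5.2 One block

Fix a block, a labelling $\phi$, labels $\theta=(\theta_1,\dots,\theta_H)$ and a census $\gamma$. The polytope $Q(\phi,\theta,\gamma)$, in variables $(X,\pi)$, is the projection of the following system.

1. Take a unit flow in the network of tight tracks, after deleting every arc that sets some $\tau_h$ to a number whose label is not $\theta_h$. This flow is a mixture of pairs $(\tau,z)$. Let $\pi_{hs}$ be the flow on the arcs that set $\tau_h=s$. For $k\in S$ and $t\in I$, let $X^k_{jt}$ be the flow through the nodes $(t,h,v)$ with $v_k\ge j$.
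2. Take a fractional batching $\xi$ with census $\gamma$. For every $h$, split it as $\xi=\sum_s\xi^{hs}$, where $\xi^{hs}\ge0$ satisfies (5)–(6) with all right-hand sides multiplied by $\pi_{hs}$.
3. For $k\notin S$ and $t\in I$, set
$$X^k_{jt}=\sum_{h=1}^H\ \sum_{s\le t}\ \sum_{p:\ p^{h-1}<j\le p^h}\xi^{hs}_{kp}.$$
For $t\notin I$, set $X^k_{jt}=0$.

Let $Q_\beta$ be the projection onto $X$ of
$$\bigcap_\phi\ \operatorname{conv}\bigcup_{\theta,\gamma}Q(\phi,\theta,\gamma).$$
By Balas' formulation of the convex hull of a union of polytopes [4], $Q_\beta$ is described by a system of size $O_q(n^{O(q)})$ in which all variables are bounded.

**Theorem 5.2** *$Q_\beta$ contains the vector of every tight solution of $\beta$. For regular utilities, $c\cdot X\le(1+2/q)L_\beta$ on $Q_\beta$.*

*Proof.* Given a tight solution, let $\pi_{hs}$ indicate that $\tau_h=s$, let $\xi$ be the indicator vector of $y$, and put $\xi^{hs}=\pi_{hs}\xi$. The pair $(X,\pi)$ does not depend on $\phi$, and it lies in $Q(\phi,\phi(\tau),\gamma)$, where $\gamma$ is the census of $y$. This proves the first claim.

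Now take a point $(X,\pi)$ of the intersection. Apply Theorem 5.1 with the weights $\sum_h\pi_{hs}$. For the resulting $\phi$, write the point as a convex combination of points of the polytopes $Q(\phi,\theta,\gamma)$. For any one of these, again denoted by $(X,\pi)$, put
$$e=\sum_h\sum_{s\text{ unsafe}}\pi_{hs}.$$
The average of $e$ is at most $1/(q(H+1))$. It therefore suffices to prove
$$c\cdot X\le\big(1+1/q+(H+1)e\big)L_\beta. \tag{8}$$

The number $c\cdot X$ is the mean of $V(z)$ over the mixture, plus the terms
$$W_{hs}=\sum_{k,p}b^k(p,h,s)\,\xi^{hs}_{kp}.$$
Every track has $V(z)\le L_\beta$, since it can be completed with the zero batching.

We also have $W_{hs}\le\pi_{hs}L_\beta$. If $\pi_{hs}=0$, this is clear. Otherwise some timing $\tau$ in the mixture has $\tau_h=s$. The value at $\tau$ of the fractional batching $\xi^{hs}/\pi_{hs}$ is at least $W_{hs}/\pi_{hs}$, and by Theorem 4.1 it is at most $L_\beta$.

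These two bounds give $c\cdot X\le(H+1)L_\beta$, which proves (8) when $e\ge1$.

Suppose that $e<1$. The timings with only safe entries have probability at least $1-e>0$. They all have the labels $\theta$, so they share the same rounding $\tau'=\lfloor\tau\rfloor_{\mathcal N}$. Let $V_1$ and $V_2$ be the best values of a loose track and of a loose batching for $\tau'$. Then $V_1+V_2\le L_\beta$.

By Theorem 4.2, the mean of $V(z)$ is at most $V_1+L_\beta/q+eL_\beta$. The terms $W_{hs}$ with $s$ unsafe sum to at most $eL_\beta$. If $s$ is safe and $\pi_{hs}>0$, then $s$ has label $\theta_h$, and so $s\ge\tau'_h$. By Theorem 4.1, the remaining terms therefore sum to at most
$$\sum_{k,p}\xi_{kp}\sum_hb^k(p,h,\tau_h')\le V_2.$$
Altogether $c\cdot X\le(1+1/q+2e)L_\beta$, which proves (8). □

### 5.3 All blocks

**Theorem 5.3** *For all chain lengths, $P^m_{PS}$ has an $\varepsilon$-accurate formulation of size $C(\varepsilon)n^{O(1/\varepsilon)}$. The same system is an $\varepsilon$-accurate formulation of $P^m_{CS}$.*

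*Proof.* Take a unit flow in the acyclic network whose source–sink paths are the sequences of blocks. Let $\mu_\beta$ be the flow through $\beta$, and impose
$$X_\beta\in\mu_\beta Q_\beta\ \text{ for all }\beta,\qquad x\ge0,\qquad(1-3/q)X(x)\le\sum_\beta X_\beta.$$
The first condition is linear: multiply the right-hand sides of the system for $Q_\beta$ by $\mu_\beta$. The total size is $O_q(n^{O(q)})$.

By Theorems 3.3 and 5.2, every schedule is feasible. Conversely, take a feasible point and decompose its flow into paths. Theorems 5.2 and 3.2 give
$$(1-3/q)\,f\cdot x\le(1+2/q)\sum_\beta\mu_\beta L_\beta\le(1+2/q)\,\mathrm{OPT}.$$
Finally, $(q+2)/(q-3)\le1+\varepsilon$. □

## 6 Lower bounds

### 6.1 Chains that test a vector sum

Both bounds rest on one construction, related to the use of subset sums against two-dimensional knapsack in [14]. Here many redundant tests are made, so that a wrong choice of chains fails a constant fraction of them.

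Let $v_1,\dots,v_m\in\mathbb Z^D$ have $\ell_1$-norm at most an integer $R\ge1$, and let $\kappa\le m$. List the $K=2^D$ sign vectors $\sigma_1,\dots,\sigma_K\in\{\pm1\}^D$, and put $M=3\kappa KR+1$.

Chain $k$ has $M+3(K+1)R$ jobs. For $r=1,\dots,K$, its job number
$$j_{kr}=M+3rR+\sigma_r\cdot v_k$$
is *marked* and has due date $d_r=\kappa(M+3rR)$. Some chains are declared *active*. A marked job of an active chain has utility 1 up to its due date, and all other utilities are 0. These utilities are regular. For fixed $\kappa$ and $D$, the number of jobs is $O(mR)$.

**Theorem 6.1** *(i) If the vectors of $\kappa$ chains sum to zero, there is a complete schedule, independent of the active set, whose revenue is $K$ times the number of active chains among them.*

*(ii) If no $\kappa$ active chains have vectors summing to zero, then $\mathrm{OPT}\le K(\kappa-\frac14)$.*

*Proof.* The numbers $j_{kr}$ exceed $M$ and increase with $r$, while $d_K<(\kappa+1)M$. Hence at most $\kappa$ chains complete a marked job on time. For a set of $\kappa$ chains whose vectors sum to $\Delta$, we have
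$$\sum_kj_{kr}=d_r+\sigma_r\cdot\Delta.$$

If $\Delta=0$, process these chains in $K$ rounds, bringing each to its $r$-th marked job in round $r$. Then process all remaining jobs. This proves (i).

For (ii), if fewer than $\kappa$ chains earn revenue, the total is at most $K(\kappa-1)$. Otherwise exactly $\kappa$ active chains do, and their sum $\Delta$ is non-zero. Flipping a sign at a non-zero coordinate of $\Delta$ changes $\sigma\cdot\Delta$. So at least half of the sign vectors have $\sigma\cdot\Delta\ne0$, and by symmetry at least a quarter have $\sigma\cdot\Delta>0$. For each such $\sigma_r$, one of the $\kappa$ jobs $j_{kr}$ is not on time. □

### 6.2 Running time

**Theorem 6.2** *Under the Exponential Time Hypothesis there is a constant $c_0>0$ such that, for every sufficiently small $\varepsilon$, no deterministic $(1-\varepsilon)$-approximation algorithm for Problem 1 runs in time $O(n^{c_0/\varepsilon})$. This holds even for 0-1 utilities.*

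*Proof.* In 1-in-3 satisfiability, each clause has three literals and exactly one must be true. By the sparsification lemma [13] and the linear-size reduction of [19], the hypothesis gives a $\delta>0$ such that instances with at most $\nu$ variables and $\nu$ clauses cannot be solved in time $O(2^{\delta\nu})$.

Put $\kappa=\lfloor1/(5\varepsilon)\rfloor$. In the manner of [18], split the variables into $\kappa$ groups, and likewise the clauses, each group having at most $\lceil\nu/\kappa\rceil$ members.

For each variable group and each assignment to it, define $v\in\mathbb Z^{2\kappa}$ as follows. The first $\kappa$ coordinates correspond to the clause groups. Each is a number in base 4 whose digits count the literals made true in the clauses of that group. The last $\kappa$ coordinates form the unit vector of the variable group. Let $v^*$ have all digits equal to 1 in its first $\kappa$ coordinates, and ones in its last $\kappa$ coordinates.

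A set of $\kappa$ vectors with sum $v^*$ must contain one from each group, and for such sets no carries occur. Hence a set with sum $v^*$ exists exactly when the formula has a solution.

Apply Theorem 6.1 to the vectors $\kappa v-v^*$, with all chains active. Here $n=O_\kappa(8^{\nu/\kappa})$, and the optimum is either $K\kappa$ or at most $K(\kappa-\frac14)$. Since $\varepsilon\le1/(5\kappa)$, the algorithm distinguishes the two cases. As $1/\varepsilon\le10\kappa$, the total time is
$$O_\kappa\big(2^{30c_0\nu}+2^{O(\nu/\kappa)}\big).$$
This is a contradiction for $c_0=\delta/30$ and large $\kappa$. □

### 6.3 Size of formulations

**Theorem 6.3** *There is a constant $c_1>0$ with the following property. For every sufficiently small $\varepsilon$ and every $n\ge n_0(\varepsilon)$, there are chain lengths with sum $n$ for which every $\varepsilon$-accurate formulation of $P^m_{CS}$, and hence of $P^m_{PS}$, has size at least $n^{c_1/\varepsilon}$.*

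We encode an inconsistent system of parity equations in the chains. The linear functional used below is due to Grigoriev [12]. The last step is the restriction argument of Chan, Lee, Raghavendra and Steurer [7], which we include for completeness.

*Proof.* Let $\kappa$ be the largest even integer not exceeding $1/(8\varepsilon)$. There is an absolute constant $\eta>0$ such that, for all large even $\kappa$, some cubic graph on $\kappa$ nodes has $|\delta(U)|\ge\eta|U|$ whenever $|U|\le\kappa/2$ [6]. Here $\delta(U)$ is the set of edges leaving $U$.

Fix such a graph, with edge set $E$, and orient it arbitrarily. Choose signs $s_u=\pm1$ at the nodes with product $-1$. Put $d=\lfloor\eta\kappa/4\rfloor$ and $N=\lfloor n^{1/5}\rfloor$, and write $[N]=\{1,\dots,N\}$. We show that, for large $n$, the size exceeds $N^d$. This proves the theorem.

*The chains.* Create a chain for each node $u$ and each map $y_u:\delta(u)\to[N]$. Its vector has a coordinate for each edge and each node.

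- At $e\in\delta(u)$ the entry is $y_u(e)$ or $-y_u(e)$, according as $u$ is the head or the tail of $e$. At the other edges it is 0.
- At $u$ the entry is $\kappa-1$. At the other nodes it is $-1$.

The vectors of $\kappa$ chains sum to zero exactly when every node occurs once and the maps are restrictions of a single $y\in[N]^E$. Section 6.1 uses $O_\kappa(N^4)$ jobs, and we add a chain with zero utilities to reach $n$.

For $\omega\in\{\pm1\}^{E\times[N]}$, declare the chain $(u,y_u)$ active if $\prod_{e\in\delta(u)}\omega_{e,y_u(e)}=s_u$. No $\kappa$ active chains sum to zero, since multiplying their equations would give $1=-1$.

Write $\omega(y)=(\omega_{e,y_e})_{e\in E}$. For $z\in\{\pm1\}^E$ and $A\subseteq E$, put $\chi_A(z)=\prod_{e\in A}z_e$. The number of parity equations violated by $z$ is
$$\Phi(z)=\sum_u\tfrac12\big(1-s_u\chi_{\delta(u)}(z)\big).$$
By Theorem 6.1, each $y$ gives a complete schedule with revenue $K(\kappa-\Phi(\omega(y)))$. On the other hand, an $\varepsilon$-accurate formulation has optimum at most
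$$(1+\varepsilon)K(\kappa-\tfrac14)\le K(\kappa-\tfrac18).$$

Suppose that its size is at most $N^d$. By Farkas' lemma, as in [21], the slack of this last bound is a non-negative combination of 1 and of the slacks of the inequalities. Hence
$$\Phi(\omega(y))-\tfrac18=\sum_i\alpha_i(\omega)\,\psi_i(y), \tag{9}$$
with at most $N^d+1$ terms and $\alpha_i,\psi_i\ge0$. Discarding zero terms and rescaling, we may assume $\mathbb E\alpha_i=1$ for uniform $\omega$. Then, for every $y$,
$$\sum_i\psi_i(y)\le\kappa,\qquad\psi_i(y)\max\alpha_i\le\kappa. \tag{10}$$

*A linear functional.* Define $\Lambda$ on the functions of $z$ by
$$\Lambda(\chi_{\delta(U)})=\prod_{u\in U}s_u\quad\text{for }|U|\le\kappa/4,$$
and $\Lambda(\chi_A)=0$ for all other sets $A$. This is well defined because the graph is connected. We have $\Lambda(1)=1$ and $\Lambda(\Phi)=0$.

We claim that $\Lambda(\varphi)\ge0$ if $\varphi\ge0$ depends only on a set $A$ of at most $d$ edges. Let $\mathcal U$ be the family of sets $U$ with $|U|\le\kappa/4$ and $\delta(U)\subseteq A$. The symmetric difference of two members has at most $\kappa/2$ nodes, and its boundary lies in $A$. By expansion it has at most $d/\eta\le\kappa/4$ nodes. So $\mathcal U$ is a group under symmetric difference. Now
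$$\Lambda(\varphi)=\mathbb E_z\Big[\varphi(z)\sum_{U\in\mathcal U}\chi_{\delta(U)}(z)\prod_{u\in U}s_u\Big].$$
For each $z$, the inner sum is the sum of a character of $\mathcal U$, so it equals 0 or $|\mathcal U|$. This proves the claim.

*Restriction.* Put $\gamma=2^{-|E|}/(32\kappa)$. Call $i$ *flat* if $\max\alpha_i\le N^{d+1}$.

For a flat $i$, consider the sets of at most $|E|$ coordinates at which the Fourier coefficient of $\alpha_i$ has absolute value at least $\gamma$. Choose a maximal subfamily that is linearly independent over $\mathbb F_2$, and let it have $r$ members. Their characters are independent uniform signs. Let $Z$ be the sum of these characters, each multiplied by the sign of its coefficient, so that $\mathbb E[\alpha_iZ]\ge\gamma r$. By Jensen's inequality,
$$e^{\gamma^2r}\le\mathbb E[\alpha_ie^{\gamma Z}]\le N^{d+1}e^{\gamma^2r/2}.$$
Thus $r=O_\kappa(\log N)$. The union $J_i$ of the $r$ sets has size $O_\kappa(\log N)$, and by maximality it contains all the sets considered.

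For uniform $y$, more than $d$ of the pairs $(e,y_e)$ lie in $J_i$ with probability $O_\kappa((\log N/N)^{d+1})$. For large $N$ we can therefore fix a $y$ for which this happens for no flat $i$.

Put $\bar\alpha_i(z)=\mathbb E[\alpha_i\mid\omega(y)=z]$. For a flat $i$, average $\bar\alpha_i$ over the edges $e$ with $(e,y_e)\notin J_i$. The result is a non-negative function of at most $d$ edges, and its Fourier coefficients differ from those of $\bar\alpha_i$ by less than $\gamma$. Hence $\Lambda(\bar\alpha_i)\ge-2^{|E|}\gamma$.

For every other $i$, we have $\Lambda(\bar\alpha_i)\ge-2^{|E|}$, since $\bar\alpha_i$ is non-negative with mean 1. Moreover $\psi_i(y)\le\kappa N^{-d-1}$ by (10).

Condition (9) on $\omega(y)=z$ and apply $\Lambda$. Using (10), we get
$$-\tfrac18=\sum_i\psi_i(y)\Lambda(\bar\alpha_i)\ge-\tfrac1{32}-2^{|E|}\kappa\,\frac{N^d+1}{N^{d+1}},$$
which is false for large $N$. □

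## 7 Conclusions

For non-negative regular utilities, the difficulty of scheduling chains of unit jobs approximately is governed by the accuracy required, whatever the number of chains. In the worst case and for large $n$, the smallest $\varepsilon$-accurate formulation has size $n^{\Theta(1/\varepsilon)}$. Under the Exponential Time Hypothesis, the best running time has an exponent of the same order. The factor $C(\varepsilon)$ in our constructions is very large, and they are not meant for computation as they stand.

Two questions remain open:

- What is the exact worst-case gap of the time-indexed formulation of [2] on regular utilities? By Theorem 6.3 it is bounded away from 1.
- Does the scheme extend from chains to out-trees? Theorem 3.1 uses the fact that postponing a job affects only one chain, and a new argument would be needed.
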